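# Model-free recovery of an infinite-server queueing network from censored population data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of infinite-server queues is sampled at Poisson epochs, and each customer present is counted with a station-dependent probability. Gupta, Mandjes, Ravner and Wang proved that the routing matrix and the arrival rates can be estimated consistently if the service-time distributions are known, all customers are counted, and a certain matrix is invertible. We remove all three conditions. Assuming only finite mean service times, we give an explicit, strongly consistent estimator of the routing matrix, the arrival rates, the observation probabilities and the service-time distributions, up to an unavoidable normalization. For known or parametric service times we obtain asymptotic normality. Without a parametric form we obtain a logarithmic rate and prove that no polynomial rate is possible. If the sampling epochs are recorded, the minimax rate is polynomial, and we determine it.

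## 1. Introduction

A queueing model can support decisions only after its parameters have been fitted. The available data seldom record the arrivals, services and routing decisions that these parameters describe. More often one sees a by-product of the dynamics, such as the number of customers present, and fitting the model becomes an inverse problem without a tractable likelihood.

Gupta, Mandjes, Ravner and Wang [6] posed such a problem for a network of $n$ infinite-server queues whose population vector is sampled at $m$ Poisson epochs. Their main result [6, Theorem 1] is the strong consistency of a moment estimator of the routing matrix $Q$ and the arrival rates $\lambda$. It requires known service-time distributions, complete counts, and invertibility of a matrix $\Omega_1$, and it gives no rate of convergence. They also propose estimators for unknown service times and for censored counts, but leave identifiability and consistency in those settings open.

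Our main result, Theorem 1, is that the censored counts determine the whole network. An explicit estimator converges almost surely to $Q$, $\lambda$, the observation probabilities and the service-time distributions. It needs no parametric form, no smoothness, no moment beyond the first, and no record of the sampling epochs. Four further results describe the attainable accuracy.

- In the setting of [6], $\Omega_1$ is always invertible. There is also an asymptotically normal estimator with rate $m^{-1/2}$, even for service times of infinite variance (Theorem 2).
- The rate $m^{-1/2}$ persists for regular parametric service times and unknown observation probabilities (Theorem 3).
- Without a parametric form, a link of weight $m^{-\varepsilon}$ can be undetectable by any procedure, for every $\varepsilon>0$ (Theorem 4).
- If the epochs are recorded and service times are at most $t$ with probability $O(t^\alpha)$, the minimax rate for $(Q,\lambda)$ is $m^{-\alpha/(2\alpha+3)}$ (Theorem 5).

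The method rests on a matrix identity that separates routing from service and isolates the routing as the sampling rate tends to infinity. We reach this limit by analytic continuation in the sampling rate. Continuation amplifies errors exponentially, whereas heavy-tailed service times can make sample moments converge slowly. We overcome this by showing that differences of cross-moments at successive lags always converge at rate $m^{-1/2}$.

We now turn to earlier work. For a single M/G/∞ queue, Brown [3] estimates the service-time distribution from unmatched arrivals and departures, and Bingham and Pitts [2] use the covariance of the queue length. Goldenshluger [5] estimates the arrival rate from the slope of this covariance at zero, given exact counts on a fine grid. Our estimator uses a matrix version of that slope. Sauri and Veraart [11] show, for trawl processes sampled at high frequency, that estimating the derivative of the covariance is insensitive to long memory.

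For networks, Wichelhaus and Langrock [13] treat feedforward systems whose external arrivals and departures are observed. Glynn and Mandjes [4] identify single-server Jackson networks from end-to-end records, and Hasanli, Mandjes and Wang [7] treat a parametric branching network with aggregated counts. An inversion for waiting-time transforms under known routing and controlled initial states appears in [14, Theorem 7]. To our knowledge, [6, Theorem 1] is the strongest earlier result for the present problem.

The idea of recovering a covariance function from Poisson samples with unrecorded epochs is due to Shapiro and Silverman [12], and Masry [10] turned it into consistent spectral estimators. Lemma 1 below is a transform version of their orthogonal-series method.

Section 2 describes the model and Section 3 its moments. Section 4 contains the estimator and its consistency. Section 5 treats known and parametric service times, and Section 6 the limits on accuracy.

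## 2. Model and objectives

The network has $n$ stations, each with infinitely many servers. The following ingredients are mutually independent.

- *External arrivals.* Customers enter station $i$ according to a Poisson process of rate $\lambda_i\ge0$.
- *Service times.* Visits to station $i$ have i.i.d. durations distributed as $G_i\geq 0$, with transform $\mathscr G_i(s)=\mathbb E e^{-sG_i}$.
- *Routing mechanism.* After service at $i$, a customer moves to $j$ with probability $q_{ij}$ and leaves with probability $1-\sum_jq_{ij}$.
- *Observations.* The epochs are $S_k=\tau_1+\dots+\tau_k$, with i.i.d. exponential $\tau_k$ of known rate $\beta$. At each epoch a customer at station $i$ is counted with probability $p_i\in(0,1]$, independently across customers and epochs.

Let $N_k=(N_{1,k},\dots,N_{n,k})^\top$ be the counts at $S_k$. The data are $N_1,\dots,N_m$; the epochs are available only in Section 6.2. The network is stationary, and the two assumptions of [6] hold throughout.

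**Assumption 1.** Every station can be reached from a station with $\lambda_i>0$, and the exit can be reached from every station.

**Assumption 2.** $0<\mathbb EG_i<\infty$ for all $i$.

Thus $Q$ has spectral radius below one, and the effective arrival rates $\ell=(I-Q^\top)^{-1}\lambda$ are positive. Put $\varrho_i=\ell_i\mathbb EG_i$ and $\nu_i=p_i\varrho_i$, and
$$L=\operatorname{diag}\{\ell_i\},\quad R=\operatorname{diag}\{\varrho_i\},\quad P=\operatorname{diag}\{p_i\},\quad D(s)=\operatorname{diag}\{\mathscr G_i(s)\}.$$
We write $|\cdot|$ for the Euclidean norm, and $c$ for constants that may change from line to line.

A customer $x$ consists of an arrival time, an itinerary (stations and service times), and independent uniform marks $U_1,U_2,\dots$. The customers form a Poisson process $\Pi$, with intensity measure $\mu$ and total arrival rate $\lambda_+=\sum_i\lambda_i$. With $X_t(x)$ the position of $x$ at time $t$,
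$$N_{i,k}=\sum_{x\in\Pi}f_{i,k}(x),\qquad f_{i,k}=1\{X_{S_k}=i,\ U_k\le p_i\}.$$
Let $H$ be a customer's total time in the network, and $K$ its number of moves (the arrival and the service completions). Then $K$ has a geometric tail and $\mathbb EH<\infty$. Moreover, $\mathbb EH^2<\infty$ if all $\mathbb EG_i^2$ are finite.

Our objective is to estimate $Q$, $\lambda$, $p$ and the laws of the $G_i$.

## 3. Moments pertaining to the observed population

We have $\mathbb EN_k=\nu$. For $r\ge0$ define
$$C_r=\mathbb E[N_1N_{1+r}^\top],\qquad \Delta_r=C_r-C_{r+1}.$$
Let $S=(S_k)_{k\geq1}$. For $k<l$ we have $\mathbb E[N_kN_l^\top\mid S]=\Gamma(S_l-S_k)$, where $\Gamma$ is the bounded function
$$\Gamma_{ij}(t)=\nu_i\nu_j+p_ip_j\,\mu(X_0=i,X_t=j).$$
The central object is the lag-one cross-moment that sampling at rate $s$ would produce:
$$\mathscr C(s)=\int_0^\infty se^{-st}\,\Gamma(t)\,dt .$$

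### 3.1. Separating routing from service

Formula (1) below is a rearrangement of [6, Proposition 1 and Lemma 3]. The separation occurs in (2).

**Proposition 1.** *For $s>0$,*
$$\mathscr C(s)=\nu\nu^\top+P\big(R-s^{-1}A(s)\big)P,\qquad A(s):=L\,(I-D(s))\,(I-QD(s))^{-1}(I-Q).\tag{1}$$
*The matrix $A(s)$ is invertible, and*
$$A(s)^{-1}=\big[(I-Q)^{-1}+D(s)(I-D(s))^{-1}\big]L^{-1}.\tag{2}$$

*Proof.* Write $D=D(s)$ and let $T$ be an independent exponential time of rate $s$. Customers at station $i$ at time $0$ with remaining service in $du$ have $\mu$-measure $\ell_i\,\mathbb P(G_i>u)\,du$. Hence, out of the total mass $\varrho_i$, a mass $\ell_i(1-\mathscr G_i(s))/s$ completes this service before $T$.

By memorylessness of $T$, such a customer is at $j$ at time $T$ with probability $[\sum_{k\ge0}(QD)^kQ(I-D)]_{ij}$. The matrix with entries $\mathbb E\,\mu(X_0=i,X_T=j)$ is therefore
$$R-s^{-1}L(I-D)\big[I-(I-QD)^{-1}Q(I-D)\big].$$
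The bracket equals $(I-QD)^{-1}(I-Q)$, which proves (1).

Assumption 2 gives $\mathscr G_i(s)<1$, so every factor of $A(s)$ is invertible. Substituting $I-QD=(I-D)+(I-Q)D$ into $A(s)^{-1}=(I-Q)^{-1}(I-QD)(I-D)^{-1}L^{-1}$ gives (2). ∎

### 3.2. Changing the sampling rate

Define
$$w(s)=\frac{s-\beta}{s+\beta},\qquad a_j=\sum_{r=1}^j\binom{j-1}{r-1}(-2)^r\Delta_r .\tag{3}$$

**Lemma 1.** *We have $|a_j|\le c(j+1)$ for all $j\geq 1$, and*
$$\mathscr C(s)=C_1-\sum_{r\ge1}(1-s/\beta)^r\Delta_r\qquad(|s-\beta|<\beta),\tag{4}$$
$$\mathscr C(s)=C_1-\sum_{j\ge1}a_j\,w(s)^j\qquad(\operatorname{Re}s>0).\tag{5}$$

*Proof.* Put $z=1-s/\beta$. Then
$$se^{-st}=(1-z)\sum_{r\ge0}z^r\,\frac{\beta^{r+1}t^re^{-\beta t}}{r!},$$
and the last factor is the density of $S_{r+1}$. For $|z|<1$ this gives $\mathscr C(s)=(1-z)\sum_{r\ge0} z^rC_{r+1}$, which is (4).

The map $s\mapsto w$ sends the right half-plane onto the unit disc, so $\mathscr C$ is analytic in $w$ on that disc. Substituting $z=-2w/(1-w)$ into (4), for $|w|<1/3$, identifies the Taylor coefficients and proves (5). Finally,
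$$|\mathscr C(s)|\le c\,\frac{|s|}{\operatorname{Re}s}=c\,\frac{|1-w^2|}{1-|w|^2}\le\frac{2c}{1-|w|}.$$
Cauchy's estimate on the circle $|w|=j/(j+1)$ gives the bound on $a_j$. ∎

## 4. The model-free estimator and its consistency

### 4.1. Estimator and assumptions

When the service times are unknown, a normalization is needed.

**Assumption 3.** $q_{ii}=0$ and $\mathbb P(G_i=0)=0$ for all $i$.

**Remark 1.** This entails no loss of generality, because two operations leave the population process unchanged.

First delete all visits of length zero. With $Z=\operatorname{diag}\{\mathbb P(G_i=0)\}$, the result is a network with routing matrix $Q'=(I-QZ)^{-1}Q(I-Z)$, arrival rates $\lambda^\top(I-ZQ)^{-1}(I-Z)$, and service times $G_i$ conditioned to be positive.

Then merge consecutive visits to the same station. The routing probabilities become $q'_{ij}/(1-q'_{ii})$ for $j\ne i$. The service times become geometric sums, independent of the next destination. The resulting *reduced network* satisfies Assumptions 1–3 and generates the same data. ◇

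The empirical moments are
$$\hat\nu=\frac1m\sum_{k=1}^mN_k,\qquad \hat C_1=\frac1{m-1}\sum_{k=1}^{m-1}N_kN_{k+1}^\top,$$
$$\hat\Delta_r=\frac1{m-r-1}\sum_{k=1}^{m-r-1}N_k(N_{k+r}-N_{k+r+1})^\top .$$
Let $\hat a_j$ be given by (3) with $\hat\Delta_r$ in place of $\Delta_r$. Set
$$J=\lceil\tfrac14\ln m\rceil,\qquad s_m=\frac{\beta J}{\ln^2(J+1)},\qquad \hat{\mathscr C}(s)=\hat C_1-\sum_{j=1}^J\hat a_jw(s)^j .$$
With $\hat P=\operatorname{diag}\{\hat p_i\}$, define
$$\hat p_i=\frac{2\hat{\mathscr C}_{ii}(2s_m)-\hat{\mathscr C}_{ii}(s_m)-\hat\nu_i^2}{\hat\nu_i},\qquad \hat A_\infty=2s_m\hat P^{-1}\big(\hat{\mathscr C}(2s_m)-\hat{\mathscr C}(s_m)\big)\hat P^{-1},\tag{6}$$
$$\hat\ell_i=(\hat A_\infty)_{ii},\qquad \hat Q=I-\operatorname{diag}\{\hat\ell_i\}^{-1}\hat A_\infty,\qquad \hat\lambda=\hat A_\infty^\top\mathbf 1.\tag{7}$$

To estimate the service-time distributions, put, for $u\in[\beta,2\beta]$,
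$$\hat A(u)=u\big[\operatorname{diag}\{\hat\nu_i/\hat p_i\}-\hat P^{-1}(\hat{\mathscr C}(u)-\hat\nu\hat\nu^\top)\hat P^{-1}\big],$$
$$\hat{\mathscr G}_i(u)=1-\frac1{1+\hat\ell_i\,[\hat A(u)^{-1}-\hat A_\infty^{-1}]_{ii}}.$$
Let $\mathscr P_m$ be the finite set of distributions on $\{1/m,2/m,\dots,m\}$ whose weights are multiples of $1/m$. Take for $\hat F_i$ a member of $\mathscr P_m$ whose transform is closest to $\hat{\mathscr G}_i$ in the supremum norm on $[\beta,2\beta]$.

If a required inverse does not exist, the estimators take a fixed default value. One may also truncate them to the parameter space as in [6], which affects neither consistency nor rates.

### 4.2. Identifiability

Write $A_\infty=L(I-Q)$.

**Proposition 2.** *Under Assumptions 1–3,*
$$|A(s)-A_\infty|\le c\max_i\mathscr G_i(s)\to0\qquad(s\to\infty),\tag{8}$$
*and the moments $\nu,C_1,C_2,\dots$ determine $Q$, $\lambda$, $p$ and the laws of all $G_i$.*

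*Proof.* The bound follows from (1), since $0\le(I-QD(s))^{-1}\le(I-Q)^{-1}$ entrywise. The limit holds because $G_i$ has no atom at zero.

By Lemma 1 the moments determine $\mathscr C$. By (1), $p_i=\lim_{s\to\infty}(\mathscr C_{ii}(s)-\nu_i^2)/\nu_i$. Then $\varrho_i=\nu_i/p_i$, so (1) determines $A(s)$, and hence $A_\infty$. Since $q_{ii}=0$,
$$\ell_i=(A_\infty)_{ii},\qquad Q=I-L^{-1}A_\infty,\qquad\lambda=A_\infty^\top\mathbf 1.\tag{9}$$
Finally, (2) gives
$$\frac1{1-\mathscr G_i(s)}=1+\ell_i\,[A(s)^{-1}-A_\infty^{-1}]_{ii}.\tag{10}$$
This determines the law of $G_i$. ∎

Consequently, two networks generate the same law of the data exactly when they have the same reduced network and the same $p$.

**Remark 2.** The model-free proposal in [6, Section 5.2] takes $p=\mathbf 1$. It seeks the $n^2+3n$ unknowns $q_{ij}$ $(i\ne j)$, $\lambda_i$, $\mathbb EG_i$, $\mathscr G_i(\beta)$, $\mathscr G_i'(\beta)$ from the $2n^2+n$ entries of $\nu,C_1,C_2$. By (1) and (4), these moments are functions of $\varrho$, $A(\beta)$ and $(A^{-1})'(\beta)$, and by (2) the last matrix is diagonal. The moment map thus factors continuously through $\mathbb R^{n^2+2n}$. By invariance of domain it is injective on no nonempty open set, so those equations do not suffice. ◇

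### 4.3. Consistency

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\beta>0$ be arbitrary.*

*(a) Almost surely, $(\hat Q,\hat\lambda,\hat p)\to(Q,\lambda,p)$, and each $\hat F_i$ converges weakly to the law of $G_i$.*

*(b) Suppose also that, for all $i$, $\mathbb EG_i^2<\infty$ and $\mathbb P(G_i\le t)=O(t^\alpha)$ as $t\downarrow0$, for some $\alpha>0$ that need not be known. Then, almost surely,*
$$|\hat Q-Q|+|\hat\lambda-\lambda|+|\hat p-p|=O\Big(\Big[\frac{(\ln\ln m)^2}{\ln m}\Big]^{\alpha}\Big).$$
*In particular, $\{(i,j):\hat q_{ij}>1/\ln\ln m\}=\{(i,j):q_{ij}>0\}$ for all large $m$.*

Under Assumptions 1–2 alone, the theorem applies to the reduced network of Remark 1.

*Proof.* The proof has three steps and uses Lemma 2, which is proved in Section 4.4. All limits are almost sure.

(i) *Empirical moments.* By Lemma 2(a) and the ergodic theorem,
$$\rho_m:=|\hat\nu-\nu|+|\hat C_1-C_1|\to0.$$
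For the differences we use the Rademacher–Menshov argument. Let $(Y_k)$ be stationary and centred, with $\operatorname{Var}\sum_{k\le m}Y_k\le vm$ for all $m$. Each partial sum with $m\le 2^l$ splits into at most $l+1$ dyadic blocks. By Cauchy–Schwarz, and summing over all dyadic blocks,
$$\mathbb E\max_{m\le2^l}\Big(\sum_{k\le m}Y_k\Big)^2\le(l+1)^2\,v\,2^l .$$
Apply this to the centred summands of $\hat\Delta_r$ for each $1\le r\le l$, with $v=c(r+1)$ from Lemma 2(b). The probability that any of these maxima of absolute partial sums exceeds $2^{3l/5}$ is $O(l^42^{-l/5})$. Since $J\le l$ when $m\le 2^l$, the Borel–Cantelli lemma gives
$$\max_{1\le r\le J}|\hat\Delta_r-\Delta_r|=O(m^{-2/5}).\tag{11}$$
Under the hypotheses of (b), the same argument with Lemma 2(c) gives $\rho_m=O(m^{-2/5})$.

(ii) *Continuation.* Let
$$\varepsilon_m=\sup_{\beta\le s\le2s_m}\big|\hat{\mathscr C}(s)-\mathscr C(s)-(\hat C_1-C_1)\big| .$$
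The absolute values of the coefficients in (3) sum to $2\cdot3^{j-1}$. By (11),
$$\sum_{j\le J}|\hat a_j-a_j|=O(3^Jm^{-2/5})=O(m^{-1/8}).$$
For $\beta\le s\le 2s_m$ we have $0\le w(s)\le e^{-2\beta/s}\le\bar w:=e^{-\beta/s_m}$. By Lemma 1, the terms with $j>J$ in (5) contribute at most
$$c\,(J+2)\,\bar w^J(1-\bar w)^{-2}=O\big(J^3e^{-\ln^2(J+1)}\big).$$
Hence $s_m\varepsilon_m=O(J^{-a})$ for every $a>0$.

(iii) *Inversion.* By (1),
$$2\mathscr C(2s)-\mathscr C(s)=\nu\nu^\top+PRP-s^{-1}P\big(A(2s)-A(s)\big)P,$$
$$2s\big(\mathscr C(2s)-\mathscr C(s)\big)=P\big(2A(s)-A(2s)\big)P.\tag{12}$$
We have $(PRP)_{ii}=p_i\nu_i$. The error $\hat C_1-C_1$ cancels from $\hat{\mathscr C}(2s_m)-\hat{\mathscr C}(s_m)$, so it is not multiplied by $s_m$. Comparing (6) with (12), and using (8), we get
$$|\hat p-p|+|\hat A_\infty-A_\infty|=O\big(\max_i\mathscr G_i(s_m)+\rho_m+s_m\varepsilon_m\big)\to0.$$
By (7) and (9), the same bound holds for $\hat Q$ and $\hat\lambda$. In case (b),
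$$\mathscr G_i(s)=\int_0^\infty se^{-st}\,\mathbb P(G_i\le t)\,dt=O(s^{-\alpha}).$$
This gives the stated rate. The rate is $o(1/\ln\ln m)$, which gives the claim about the links.

It remains to treat $\hat F_i$. By (1) and (10), $\hat A\to A$ and $\hat{\mathscr G}_i\to\mathscr G_i$ uniformly on $[\beta,2\beta]$. Some sequence $F_m\in\mathscr P_m$ converges weakly to the law of $G_i$, and its transforms then converge uniformly on this interval. By the choice of $\hat F_i$, its transform also converges to $\mathscr G_i$ there. Every vague limit point of $\hat F_i$ on $[0,\infty)$ therefore has transform $\mathscr G_i$ on $[\beta,2\beta]$, and by analyticity it is the law of $G_i$. This law has mass one, so the convergence is weak. ∎

### 4.4. Fluctuations of the empirical moments

Only Assumptions 1–2 are used here.

**Lemma 2.** *(a) The sequence $(N_k)$ is stationary and ergodic.*

*(b) Let $r\ge1$, or let $r=0$ and $p=\mathbf 1$. Then, with $c$ independent of $r$ and $m$,*
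$$\operatorname{Var}\sum_{k=1}^mN_{i,k}(N_{j,k+r}-N_{j,k+r+1})\le c\,(r+1)\,m .$$

*(c) Suppose $\mathbb EH^2<\infty$. Let $V_k=N_{i,k}$ or $V_k=N_{i,k}N_{j,k+1}$, and let $v\ge0$ be a function with $\mathbb Ev(\tau_1)=1$. Then*
$$\operatorname{Var}\sum_{k=1}^mv(\tau_{k+1})V_k\le c\,m\,\mathbb Ev(\tau_1)^2 ,$$
*where $c$ depends only on $\beta$ and on upper bounds for $\lambda_+$ and $\mathbb EH^2$.*

*(d) Any finite collection of the matrices $\sqrt m(\hat\Delta_r-\Delta_r)$, with $r$ as in (b), converges jointly to a centred normal law. If $\mathbb EH^2<\infty$, then $\sqrt m(\hat\nu-\nu)$ may be included.*

*Proof.* (a) Stationarity follows from the shift invariance of $\Pi$, as the $\tau_k$ are i.i.d. Let $N_k^b$ count only the customers with $H\le b$. Take events $E\in\sigma(N^b_1,\dots,N^b_k)$ and $F\in\sigma(N_l^b:l\ge k+r)$.

Given $S$, these events are independent when $S_{k+r}-S_k>b$, because they then involve disjoint sets of customers. Also, $\mathbb P(E\mid S)$ and $\mathbb P(F\mid S)$ depend on disjoint sets of the $\tau_l$. Therefore
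$$|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|\le\mathbb P(S_r\le b)\le(\beta b)^r/r!.\tag{13}$$
Moreover, $\mathbb P(N_k\ne N_k^b)\le\lambda_+\mathbb E[H;H>b]$, which tends to $0$ as $b\to\infty$. So any two cylinder events of $(N_k)$ become asymptotically independent as they are shifted apart. This implies ergodicity.

(b) We prove a stronger bound, needed in (d). For a set $\mathcal A$ of itineraries put $\omega(\mathcal A)=\lambda_+\mathbb E[H+K^2/\beta;\mathcal A]<\infty$. For two such sets let
$$f_k=f_{i,k}1_{\mathcal A},\qquad g_k=(f_{j,k+r}-f_{j,k+r+1})1_{\mathcal B},\qquad W(\mathcal A,\mathcal B)=\sum_{k\le m}\Pi(f_k)\Pi(g_k),$$
where $\Pi(f)=\sum_{x\in\Pi}f(x)$. We claim that
$$\operatorname{Var}W(\mathcal A,\mathcal B)\le c\,(r+1)\,m\min\{\omega(\mathcal A),\omega(\mathcal B)\}.\tag{14}$$

Condition on $S$, and let $I_1,I_2$ be the Wiener–Itô integrals with respect to $\Pi$. For bounded integrable functions we have [9, Chapter 12]
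$$I_1(f)I_1(g)=I_2(f\otimes g)+I_1(fg)+\mu(fg).$$
Both integrals are centred, with $\mathbb EI_1(u)^2=\mu(u^2)$ and $\mathbb EI_2(u)^2\le2\mu^{\otimes2}(u^2)$. Now $\mu(g_k)=0$, and $a:=\mu(f_k)\le\omega(\mathcal A)$ depends on neither $k$ nor $S$. Hence
$$W=I_2\Big(\sum_k f_k\otimes g_k\Big)+a\,I_1\Big(\sum_k g_k\Big)+I_1\Big(\sum_k f_kg_k\Big)+\sum_k\mu(f_kg_k).\tag{15}$$

Let $e_k(x)$ be the number of moves of $x$ in $(S_{k+r},S_{k+r+1}]$. If $e_k(x)=0$, then $g_k$ averages to zero over the marks. So does $f_kg_k$: for $r\ge1$ its two factors use different marks, and for $p=\mathbf 1$ we simply have $g_k=0$.

If $|k-l|>r+1$, the terms with indices $k$ and $l$ use disjoint marks. For such pairs, therefore,
$$|\mu(g_kg_l)|\le\mu(e_ke_l1_{\mathcal B}),\qquad|\mu(f_kg_kf_lg_l)|\le\mu(e_ke_l1_{\mathcal A\cap\mathcal B}).$$
Since $\sum_le_l\le K$, integrating over the arrival time gives
$$\mathbb E\sum_{k,l\le m}\mu(e_ke_l1_{\mathcal B})\le\lambda_+\mathbb E[K^2;\mathcal B]\sum_{k\le m}\mathbb E\tau_{k+r+1}\le m\,\omega(\mathcal B).$$
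For the at most $(2r+3)m$ remaining pairs we use Cauchy–Schwarz, with $\mu(g_k^2)\le2\omega(\mathcal B)$ and $\mu(f_k^2g_k^2)\le\omega(\mathcal A\cap\mathcal B)$. Altogether,
$$\mathbb E\sum_{k,l}|\mu(g_kg_l)|\le(4r+7)m\,\omega(\mathcal B),\qquad \mathbb E\sum_{k,l}|\mu(f_kg_kf_lg_l)|\le(4r+7)m\,\omega(\mathcal A\cap\mathcal B).$$

These inequalities bound the variances of the second and third terms of (15). They also bound that of the first, because
$$\mu^{\otimes2}\Big(\Big(\sum_k f_k\otimes g_k\Big)^2\Big)=\sum_{k,l}\mu(f_kf_l)\mu(g_kg_l)\le\omega(\mathcal A)\sum_{k,l}|\mu(g_kg_l)|.$$
In the fourth term, $\mu(f_kg_k)$ depends only on $\tau_{k+1},\dots,\tau_{k+r+1}$, and its absolute value is at most $\omega(\mathcal A\cap\mathcal B)$. That term thus has variance at most $(2r+1)m\,\omega(\mathcal A\cap\mathcal B)^2$. This proves (14). Taking all itineraries for $\mathcal A$ and $\mathcal B$ gives (b).

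(c) Given $S$, a joint cumulant of counts is the $\mu$-integral of the product of the corresponding $f_{i,k}$. It is at most $\phi(t):=\lambda_+\mathbb E(H-t)_+$, where $t$ is the distance between the first and last epochs involved.

By the moment–cumulant formula, $\mathbb E[V_k^2\mid S]\le c$. For $l>k$, each term in the expansion of the conditional covariance contains a cumulant linking $V_k$ to $V_l$, so
$$0\le\operatorname{Cov}(V_k,V_l\mid S)\le c\,\phi(S_l-S_{k+1}).$$
The variables $\tau_{k+1}$, $\tau_{l+1}$ and $S_l-S_{k+1}$ are independent. With $S_0=0$,
$$\sum_{r\ge0}\mathbb E\phi(S_r)=\lambda_+\big(\mathbb EH+\tfrac12\beta\,\mathbb EH^2\big).$$
The expected conditional variance of the sum is thus at most $cm(\mathbb Ev(\tau_1)^2+1)$, and $\mathbb Ev(\tau_1)^2\ge1$. The conditional means $v(\tau_{k+1})\mathbb E[V_k\mid S]$ are i.i.d., with variance at most $c\,\mathbb Ev(\tau_1)^2$. This proves (c).

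(d) Fix a linear combination of the statistics. We use Ibragimov's theorem [8, Theorem 18.5.3]. For a stationary sequence with a finite fourth moment and strong mixing coefficients whose square roots are summable, it states that the centred partial sums divided by $\sqrt m$ have a convergent variance and a normal limit with that variance (possibly zero).

By (13), this applies to the statistic computed from $(N_k^b)$. Call its limiting variance $\sigma_b^2$. The full and truncated sums of increments differ by
$$W(\{H>b\},\text{all})+W(\{H\le b\},\{H>b\}).$$
By (14), this difference has variance at most $c(r+1)m\,\omega(\{H>b\})$. If $\hat\nu$ is included, the computation in (c) bounds the variance of the corresponding difference by $2m\lambda_+\mathbb E[H+\beta H^2;H>b]$.

After division by $m$, both bounds vanish as $b\to\infty$, uniformly in $m$. Hence $\sigma_b$ is Cauchy, and the full statistic is asymptotically normal by the standard approximation theorem [1, Theorem 3.2]. The Cramér–Wold device completes the proof. ∎

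## 5. Known or parametric service-time distributions

### 5.1. Known distributions

We first take the setting of [6, Theorem 1]: the laws of the $G_i$ are known and $p=\mathbf 1$. Assumption 3 is not imposed. Now $C_0=\varrho\varrho^\top+R$, so that $A(s)=s(C_0-\mathscr C(s))$. By (4),
$$A(\beta)=\beta\Delta_0,\qquad A'(\beta)=\Delta_0-\Delta_1 .$$
Write $D=D(\beta)$. Differentiating (2) gives
$$\beta^{-2}\Delta_0^{-1}(\Delta_1-\Delta_0)\Delta_0^{-1}=D'(\beta)(I-D)^{-2}L^{-1}.$$
Since $\mathscr G_i'(\beta)<0$, we obtain
$$\ell_i=\frac{\beta^2\mathscr G_i'(\beta)}{(1-\mathscr G_i(\beta))^2\,[\Delta_0^{-1}(\Delta_1-\Delta_0)\Delta_0^{-1}]_{ii}},$$
$$Q=I-\big[\beta^{-1}\Delta_0^{-1}L-D(I-D)^{-1}\big]^{-1},\qquad\lambda=(I-Q^\top)\ell.\tag{16}$$
Let $(\check Q,\check\lambda)$ be the result of substituting $\hat\Delta_0,\hat\Delta_1$ into these formulas.

In our notation, the matrix that [6] assumes to be invertible is
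$$\Omega_1=C_1\Xi-C_0\big(D^{\rm res}+(I-D^{\rm res})\Xi\big)+\beta^{-1}\varrho\ell^\top,$$
where $\Xi=-D(I-D)^{-1}$ and $D^{\rm res}=\beta^{-1}(I-D)LR^{-1}$.

**Theorem 2.** *In this setting, under Assumptions 1–2 only:*

*(a) $\Omega_1=-\beta^{-1}L(I-D)(I-QD)^{-1}$. Hence $\Omega_1$ is invertible, and [6, Theorem 1] holds without that hypothesis.*

*(b) The estimator $(\check Q,\check\lambda)$ is strongly consistent, and $\sqrt m(\check Q-Q,\check\lambda-\lambda)$ converges to a centred normal law.*

*Proof.* (a) As $I-\Xi=(I-D)^{-1}$, we have $C_0D^{\rm res}(I-\Xi)=\beta^{-1}(\varrho\ell^\top+L)$. Hence, using (2),
$$\beta\Omega_1=-\beta\Delta_0\Xi-L=A(\beta)D(I-D)^{-1}-L=-A(\beta)(I-Q)^{-1}.$$
Now apply (1).

(b) The map (16) is rational, and all its inverses exist at the true $(\Delta_0,\Delta_1)$. Apply Lemma 2(a), Lemma 2(d) and the delta method. ∎

**Remark 3.** The estimator of [6] obtains $\ell_i$ from the sample mean. The autocovariances of $N_{i,k}$ are nonnegative and sum to at least $\beta\ell_i\mathbb EG_i^2/2$. So if $\mathbb EG_i^2=\infty$, the variance of that mean is of larger order than $1/m$. Formula (16) avoids this loss by using differences only. ◇

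### 5.2. Distributions in a parametric family

Now let $p$ be unknown, and let $G_i$ have law $F_{i,\eta}$, with $\eta$ in an open subset of $\mathbb R^d$. We allow $d=0$. Each law is assumed to have a finite second moment and no atom at zero. We also assume that $\eta\mapsto(F_{1,\eta},\dots,F_{n,\eta})$ is injective, and continuously differentiable in the norm $\int(1+t)\,|F|(dt)$, with injective derivative.

Let $\Theta$ be a compact set of parameters $\theta=((q_{ij})_{i\neq j},\lambda,p,\eta)$ satisfying Assumptions 1–3. Through (1) and (4),
$$\Phi_r(\theta)=(\nu,\Delta_1,\dots,\Delta_r)$$
is a $C^1$ function on a neighbourhood of $\Theta$. Let $\hat\Phi_r$ be its empirical counterpart, and let $\hat\theta$ minimize $|\hat\Phi_r-\Phi_r(\cdot)|$ over $\Theta$.

**Theorem 3.** *There is an $r_0$ such that, for every fixed $r\ge r_0$ and every $\theta\in\Theta$, the estimator $\hat\theta$ is strongly consistent and $\hat\theta-\theta=O_{\mathbb P}(m^{-1/2})$. If $\theta$ is interior to $\Theta$, then $\sqrt m(\hat\theta-\theta)$ converges to a centred normal law.*

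*Proof.* Put $B(s)=PA(s)P$ and $B_\infty=PA_\infty P$. By (4) and analyticity, the sequence $(\Delta_r)_{r\ge1}$ determines $B(s)/s$ up to an additive constant. Since $B(s)/s\to0$ as $s\to\infty$, it determines $B$ and $B_\infty$. From (10) and the definitions,
$$\frac1{1-\mathscr G_i(s)}=1+(B_\infty)_{ii}[B(s)^{-1}-B_\infty^{-1}]_{ii},\qquad p_i=\frac{(B_\infty)_{ii}\,\mathbb EG_i}{\nu_i},\qquad A_\infty=P^{-1}B_\infty P^{-1}.\tag{17}$$
Together with (9), these formulas show that $(\nu,\Delta_1,\Delta_2,\dots)$ determines $\theta$.

The same holds to first order. Let a dot denote the derivative in a direction $\dot\theta$, and suppose that $\dot\nu=0$ and $\dot\Delta_r=0$ for all $r\geq1$. Then the analytic function $\dot B(s)/s$ is constant. Each $\dot F_i$ is a finite signed measure without an atom at zero, so $\dot B(s)\to\dot B_\infty$. The constant is therefore zero, and $\dot B=\dot B_\infty=0$. Differentiating (17) and (9) gives, in turn, $\dot{\mathscr G}_i=0$, $\dot\eta=0$, $\dot p=0$, $\dot Q=0$ and $\dot\lambda=0$.

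We claim that there are $r_0$ and $c>0$ with
$$|\Phi_{r_0}(\theta)-\Phi_{r_0}(\theta')|\ge c\,|\theta-\theta'|\qquad(\theta,\theta'\in\Theta).\tag{18}$$
Otherwise there are $\theta_k\ne\theta_k'$ with $|\Phi_k(\theta_k)-\Phi_k(\theta_k')|\le|\theta_k-\theta_k'|/k$. Pass to a subsequence along which $\theta_k$, $\theta'_k$ and $(\theta_k-\theta_k')/|\theta_k-\theta'_k|$ converge. Distinct limits of $\theta_k$ and $\theta_k'$ contradict the first paragraph, and equal limits contradict the second.

For $r\ge r_0$, (18) gives $|\hat\theta-\theta|\le2|\hat\Phi_r-\Phi_r(\theta)|/c$. Lemma 2 then yields consistency and the rate. At an interior point, (18) shows that the Jacobian $M$ of $\Phi_r$ has full column rank. The first-order condition for $\hat\theta$ gives
$$\hat\theta-\theta=(M^\top M)^{-1}M^\top\big(\hat\Phi_r-\Phi_r(\theta)\big)+o_{\mathbb P}(m^{-1/2}),$$
and Lemma 2(d) applies. ∎

## 6. Attainable accuracy without a parametric form

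Let $\mathscr K(\alpha,\kappa)$ be the class of $n$-station networks satisfying Assumptions 1–3 and, for all $i,j$ and $t>0$,
$$p_i,\ \ell_i\ge1/\kappa,\qquad \ell_i,\ \mathbb EG_i^2,\ [(I-Q)^{-1}]_{ij}\le\kappa,\qquad\mathbb P(G_i\le t)\le\kappa t^\alpha.$$
On this class $\nu_i$ is bounded away from zero, while $\lambda_+$, $\mathbb EK^2$ and $\mathbb EH^2$ are bounded. The constants in Lemma 2 and in (8) are therefore uniform. In particular, the rate in Theorem 1(b) holds in probability, uniformly over the class.

Below, $\alpha>0$ is arbitrary and $\kappa$ is large enough in terms of $\alpha$. The lower bounds use few stations; any others are isolated and identical under both hypotheses.

### 6.1. Counts only

**Theorem 4.** *Let $n\ge3$ and $\varepsilon>0$. For all large $m$ there are two networks in $\mathscr K(\alpha,\kappa)$, both with $p=\mathbf 1$, such that $q_{13}=0$ in the first and $q_{13}\ge m^{-\varepsilon}$ in the second, while the total variation distance between their laws of $(N_1,\dots,N_m)$ tends to zero.*

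Hence no estimator of $Q$ based on the counts has a polynomial rate uniformly over the class. The proof disguises direct transitions as very short visits to another station, using the following lemma.

**Lemma 3.** *For every $d\in\mathbb N$ there are finitely supported probability measures $\sigma_0,\sigma_1$ on $[0,1]$, with $\sigma_0\{0\}=0<\sigma_1\{0\}$, that give the same value to each integral*
$$\int_{[0,1]^{b-1}}(t_1+\dots+t_{b-1})^a\prod_{k:\,z_k\ge1}\sigma\big((t_k+\dots+t_{k+z_k-1},\infty)\big)\,dt,\tag{19}$$
*where $1\le b\le d$, $0\le a<d$ and $0\le z_k\le b-k$ $(k=1,\dots,b)$ are integers.*

*Proof.* For a finite nonempty $E\subset(0,1]$, identify signed measures on $E$ with $\mathbb R^E$. The integrals (19) form a polynomial map $\Psi_E$ whose components are homogeneous. The number of components does not depend on $E$. So we may choose $E$ and $\sigma\in(0,\infty)^E$ such that the rank $\rho$ of the Jacobian $\Psi_E'(\sigma)$ is maximal among all such choices.

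Let $0<x<\min E$ and $E_x=E\cup\{x\}$. All minors of order $\rho+1$ of $\Psi'_{E_x}$ vanish on the positive orthant, and hence identically. Thus $\Psi'_{E_x}$ has constant rank $\rho$ near $(\sigma,0)$. In particular, at that point its column in the direction $\delta_x$ lies in the range of $\Psi_E'(\sigma)$.

This column is $O(x)$ as $x\downarrow0$, since each of its terms has a factor $1\{t_k+\dots+t_{k+z_k-1}<x\}$. It therefore equals $\Psi_E'(\sigma)v_x$ for some $v_x\in\mathbb R^E$ with $v_x=O(x)$. Fix $x$ so small that $\delta_x-v_x$ has positive total mass.

By the constant rank theorem, the level set of $\Psi_{E_x}$ through $(\sigma,0)$ contains a smooth curve starting there with velocity $\delta_x-v_x$. A point $\tilde\sigma$ slightly further along this curve has positive weights and larger mass than $\sigma$. Divide $\tilde\sigma$ and $\sigma$ by the mass of $\tilde\sigma$; by homogeneity, their integrals still agree. The first measure is $\sigma_0$. Completing the second to a probability measure by an atom at zero, which does not affect (19), gives $\sigma_1$. ∎

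*Proof of Theorem 4.* The class shrinks as $\alpha$ grows, so we may take $\alpha$ to be an integer. Choose $d>4\alpha/\varepsilon$, and take $\sigma_0,\sigma_1$ from Lemma 3. Let $x_*$ be the smallest positive point in their supports, and put
$$h=m^{-\varepsilon/(2\alpha)},\qquad\zeta=(x_*h)^\alpha.$$

(i) *The networks.* A *regular* service consists of $\alpha$ exponential phases of rate one. In network $j\in\{0,1\}$, customers arrive at station 1 at rate one and receive a regular service. Afterwards:

- with probability $1/2$, they receive a regular service at station 2, then one at station 3, and leave;
- with probability $\zeta$, they pay a *short* visit of length $h\xi$ to station 2, where $\xi\sim\sigma_j$, then receive a regular service at station 3, and leave;
- otherwise they leave at once.

The value $\xi=0$ means a direct move to station 3. Thus $q_{13}=\zeta\sigma_j\{0\}$, which is $0$ for $j=0$ and at least $m^{-\varepsilon}$ for $j=1$ and large $m$. Also
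$$\mathbb P(G_i\le t)\le t^\alpha+2\zeta1\{t\ge x_*h\}\le3t^\alpha.$$
So both networks belong to $\mathscr K(\alpha,\kappa)$.

(ii) *Uniformization.* At time zero, the numbers of customers in the regular phases are independent Poisson variables, with the same means in both networks. A short visit is in progress with probability at most $\zeta h$. We may therefore start both networks without short visitors.

Let $n_*=\lceil\ln m\rceil$, and let $u_1<u_2<\dots$ be a Poisson process of rate $\Lambda=\beta+1+n_*$. Label its points independently, as

- an observation, with probability $\beta/\Lambda$;
- an arrival, with probability $1/\Lambda$;
- a phase completion of the $i$-th oldest customer in regular service (if there is one), with probability $1/\Lambda$ for each $i\le n_*$.

A short visit that starts at $u_k$ lasts $h\xi_k$, with i.i.d. $\xi_k\sim\sigma_j$. This reproduces the network until its population first exceeds $n_*$.

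The stationary population is Poisson with mean at most $3\alpha$, and arrivals see this law. The population thus exceeds $n_*$ before $S_m$ with probability at most $(1+m/\beta)(3\alpha)^{n_*}/n_*!$, which tends to zero. Also, with probability tending to one, the first $m^2$ points contain $m$ observations.

Define
$$Z_k=\#\{l>k:u_l-u_k<h\xi_k\}.$$
A short visit starting at $u_k$ covers exactly the next $Z_k$ points. The states at the first $m^2$ points are therefore a function of $Z_1,\dots,Z_{m^2}$, the labels, the routing choices and the initial state. This function is the same for both $j$. The last three ingredients are independent of $(Z_k)$ and have the same law for both $j$. So it suffices to compare the two laws of $(Z_1,\dots,Z_{m^2})$.

(iii) *Blocks.* Cut the sequence after every $k$ with $u_{k+1}-u_k>h$. Since $\xi_k\le1$, the variable $Z_k$ counts only points of its own block. The blocks, each described by its size and its $Z$-values, are thus i.i.d.

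Put $\delta=\Lambda h$. The probability that a block has size $b$ and satisfies $Z_k\ge z_k$ for all $k\le b$ is
$$e^{-\delta}\delta^{b-1}\int_{[0,1]^{b-1}}e^{-\delta(t_1+\dots+t_{b-1})}\prod_{k:\,z_k\ge1}\sigma_j\big((t_k+\dots+t_{k+z_k-1},\infty)\big)\,dt .$$
Let $b\le d$, and expand the exponential in the integrand to order $d-1$. By Lemma 3, the values for $j=0$ and $j=1$ differ by $O(\delta^d)$. By inclusion–exclusion, so do the probabilities of the finitely many block types of size at most $d$. Larger blocks have probability at most $\delta^d$.

The laws of the first $m^2$ blocks are therefore at total variation distance $O(m^2\delta^d)$. This tends to zero, because $d\varepsilon/(2\alpha)>2$. ∎

### 6.2. Recorded sampling epochs

If the epochs are recorded, continuation can be replaced by reweighting. For $s\ge\beta$ put $v_s(t)=(s/\beta)e^{-(s-\beta)t}$ and
$$\tilde{\mathscr C}(s)=\frac1{m-1}\sum_{k=1}^{m-1}v_s(\tau_{k+1})\,N_kN_{k+1}^\top.$$
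Define $(\tilde Q,\tilde\lambda)$ by (6)–(7), with $\tilde{\mathscr C}$ in place of $\hat{\mathscr C}$ and with $s_m=\beta m^{1/(2\alpha+3)}$.

**Theorem 5.** *Let the data be $(S_k,N_k)_{k\le m}$.*

*(a) Uniformly over $\mathscr K(\alpha,\kappa)$,*
$$|\tilde Q-Q|+|\tilde\lambda-\lambda|=O_{\mathbb P}\big(m^{-\alpha/(2\alpha+3)}\big).$$

*(b) There is a $c>0$ such that, for all large $m$, every estimator $\lambda^*$ satisfies*
$$\sup_{\mathscr K(\alpha,\kappa)}\mathbb P\big(|\lambda^*-\lambda|\ge c\,m^{-\alpha/(2\alpha+3)}\big)\ge\tfrac14 .$$

*Proof.* (a) We have $\mathbb E\tilde{\mathscr C}(s)=\mathscr C(s)$, $\mathbb Ev_s(\tau_1)=1$ and $\mathbb Ev_s(\tau_1)^2\le s/\beta$. By Lemma 2(c), the entries of $\tilde{\mathscr C}(s)$ have variance $O(s/m)$, and those of $\hat\nu$ have variance $O(1/m)$. By (8), (9) and (12), the error is $O_{\mathbb P}(s_m^{3/2}m^{-1/2}+s_m^{-\alpha})$. This is the stated order.

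(b) Take one station with $p=1/2$, and let $h\le1$. *Long* customers arrive at rate one and stay for time $2$. Under hypothesis $j\in\{1,2\}$, *short* customers arrive in addition at rate $jh^\alpha$ and stay for time $h/j$. Then $\mathbb P(G\le t)\le2^{\alpha+1}t^\alpha$, so both networks lie in the class. Their arrival rates differ by $h^\alpha$.

Condition on $S$. For each nonempty $E\subset\{1,\dots,m\}$, consider the number of customers counted at exactly the epochs indexed by $E$. These numbers determine the counts. They are independent and Poisson, with means $\mu_E+\mu_E^{(j)}$, where the two terms come from long and short customers. The conditional Kullback–Leibler divergence between the hypotheses is therefore at most
$$\sum_E\big(\mu_E^{(1)}-\mu_E^{(2)}\big)^2/\mu_E,$$
where terms with a zero numerator are omitted.

Group the terms by $k=\min E$, and let $Y_k$ be the number of epochs within distance $2$ of $S_k$. We use three facts.

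- If $\mu_E^{(j)}>0$, all epochs of $E$ lie in $[S_k,S_k+h]$. Considering the long customers who arrive in $(S_k-1,S_k)$ then shows that $\mu_E\ge2^{-Y_k}$.
- For either $j$, $\sum_{\min E=k}\mu_E^{(j)}\le h^{\alpha+1}/2$.
- If $\tau_k$ and $\tau_{k+1}$ both exceed $h$, only $E=\{k\}$ occurs for short customers, and its two means coincide.

The law of $S$ is the same under both hypotheses. The unconditional divergence is thus at most
$$h^{2\alpha+2}\sum_{k\le m}\mathbb E\big[2^{Y_k};\min(\tau_k,\tau_{k+1})\le h\big]\le8\beta e^{4\beta}\,m\,h^{2\alpha+3}.$$
For the last step, fix one of the two gaps. It is at most $h$ with probability at most $\beta h$. Given its length, $Y_k$ is stochastically at most $2$ plus a Poisson variable with mean $4\beta$.

Take $h=c'm^{-1/(2\alpha+3)}$ with $c'$ small. By Pinsker's inequality, the total variation distance is then at most $1/2$. Under one of the hypotheses, any estimator must therefore err by at least $h^\alpha/2$ with probability at least $1/4$. ∎

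## 7. Concluding remarks

Censored counts at unrecorded Poisson epochs determine an infinite-server network completely, apart from self-transitions and visits of length zero. The accuracy with which the network can be recovered depends on what else is known. Known or regular parametric service times give the rate $m^{-1/2}$. Recorded epochs give the minimax rate $m^{-\alpha/(2\alpha+3)}$ for $(Q,\lambda)$. With neither, the problem remains consistently solvable, but at no polynomial rate.

Two questions are left open.

- *The exact rate from counts alone.* Theorems 1(b) and 4 place it between a negative power of $\ln m$ and $m^{-o(1)}$. We have not closed this gap.
- *The number of lags.* The constant $r_0$ in Theorem 3 comes from a compactness argument. Explicit values for common families would be useful in practice.
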